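\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{One Agent's Inputs Generically Reveal the Whole Formation:
A Limit of Encrypted Sampled-Data Distance-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homomorphic encryption lets an edge server run a formation controller
without seeing any measurement. Each agent, however, must still obtain
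its own control input. We show that this alone generically discloses
the entire formation. The setting is the standard distance-based
gradient law, applied in sampled time to $n\ge m+1$ single integrators
in $\R^m$, $m\ge2$, on any connected graph. For almost every target
shape and initial condition, finitely many inputs of any one agent
determine the graph, the gains, the desired distances and all
positions, up to translation and relabeling, among all formations with
at most $n$ agents. The same holds for arbitrary positive desired
distances and almost all gains. No probing, noise or collusion is
involved. For rigid graphs with unit gains and almost every target and
initial condition, $8m^2(n-1)^2$ samples suffice among unit-gain
formations with realizable distances. If that loop is encrypted with
$\sigma$ significant digits and $\sigma$ is large, an agent who knows
$n$ and a compact set of candidates recovers the graph exactly, and the
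distances and initial positions with error $O(10^{-\sigma})$. The
results are information-theoretic and hold for every cryptosystem that
decrypts correctly.
\end{abstract}

\section{Introduction}

Moving a feedback law to an edge server exposes sensor data to a third
party. Encrypted control addresses this by evaluating the law on
ciphertexts \cite{darup}. For distance-based formation control
\cite{krick,anderson}, such an architecture was introduced in
\cite{chaher}. Marcantoni, Jayawardhana, Perez Chaher and Bunte
\cite{source} proved its local asymptotic stability for infinitesimally
and minimally rigid formations. They combine fully homomorphic
encryption based on learning with errors (FHE-LWE) with a mixed
uniform-logarithmic quantizer (MULQ), which keeps $\sigma$ significant
digits, and their theorem holds for sufficiently large $\sigma$.

A central observation of \cite{source} is that the encryption cancels
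out of the closed loop. The agents therefore apply the inputs of the
unencrypted law, up to rounding. This raises a question that no choice
of cryptosystem can settle: how much of the private data is contained
in the input of one agent? The answer bounds the privacy of every
implementation of the law, against that agent and against anyone who
can watch it move. One might expect little to be disclosed, since the
input is a single aggregate of data from the agent's neighbors.

For other control laws, privacy against curious agents has been
obtained from secret time-varying weights \cite{ruan}, added noise
\cite{hawkins} or auxiliary dynamics \cite{zhao}. On the side of
inference, one node of a linear network can generically find the number
of nodes \cite{garin}, but partial measurements do not identify a
linear network of unknown topology \cite{hendrickx}. Topology inference
for linear formation laws observes a group of robots \cite{li}.
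Identifiability results for nonlinear networks use designed inputs
\cite{sharf}, or excite every node of a known graph \cite{vizuete}.
Embedding theorems \cite{takens,joly} concern generic dynamics, which
the gradient law is not, and do not recover an unknown graph. To our
knowledge, no earlier result recovers the graph, parameters and state
of a distance-based formation from the unforced transient of one agent.

We make three contributions. First, we establish algebraic properties
of the sampled gradient map, the main one being that it generically
preserves no nontrivial finite covering. Second, we prove that, on any
connected graph with $n\ge m+1$ and for generic data, finitely many
inputs of one agent single out the formation among \emph{all}
formations with at most as many agents (Theorem~\ref{thm:main}). This
is global uniqueness: the competitor may have any connected graph,
positive gains, positive distances and initial condition. Third, for
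generic rigid formations with unit gains, which include almost all
instances of the sampled loop of \cite{source}, we bound the number of
samples and show that all but a bounded number of the $\sigma$ digits
can be recovered (Theorem~\ref{thm:mulq}).

Some of our tools come from other fields. Studying an invariant
relation between two polynomial maps through its ramification follows
work on maps of one variable by Medvedev and Scanlon \cite{medvedev}
and Pakovich \cite{pakovich}. The link between dense orbits and the
absence of rational invariants is known \cite{amerik}. So are the use
of Hilbert's basis theorem in observability \cite{sontag} and the
monotonicity of degrees in difference fields \cite{cohn}.

Section~\ref{sec:pre} fixes the model and the meaning of generic.
Section~\ref{sec:map} studies the sampled gradient map, and
Section~\ref{sec:main} proves the two theorems.
Section~\ref{sec:ex} gives examples that delimit them, and
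Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Formation graph and sampled distance-based control}

Let $\GG$ be a connected simple graph on the agents $1,\dots,n$, which
move in $\R^m$, $m\ge2$. Put $N=n-1$ and $\nu=mN$. Let
$U=\{x\in\R^n:\sum_jx_j=0\}$, and let $\eps_j$ be the orthogonal
projection of the $j$-th unit vector on $U$. The edge $k=(j,l)$ has
incidence vector $b_k=\eps_j-\eps_l$. For edge weights $w$, we regard
the Laplacian $L(w)=\sum_kw_kb_kb_k^T$ as an operator on $U$.

The control law preserves the centroid. We measure positions from it,
so that $p\in\cP:=U\otimes\R^m\cong\R^\nu$, with the entries of
$p_1,\dots,p_N$ as coordinates. Each edge has a gain $c_k>0$, a desired
distance $d_k>0$, a relative position $z_k=p_j-p_l$ and an error
$e_k=\|z_k\|^2-d_k^2$. The gradient law is
\begin{equation}\label{eq:law}
u(p)=-\sum_kc_ke_k\,b_k\otimes z_k .
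\end{equation}
The law in \cite{source} has $m=2$ and $c_k=1$. The distances are
\emph{realizable} if $d_k=\|z_k(q)\|$ for some target $q\in\cP$. The
graph is \emph{rigid} if $q\mapsto(\|z_k(q)\|^2)_k$ has generic rank
$\nu-m(m-1)/2$, which is the largest possible rank when $n\ge m+1$.

Ciphertexts are exchanged at discrete instants. Single integrators
whose inputs are held over a period $\tau>0$ obey exactly
$p(t+1)=F(p(t))$, where
\begin{equation}\label{eq:F}
F(p)=p+\tau u(p)=(I+\tau\bar L)p-\tau T(p),\qquad
T(p)=\sum_kc_k\|z_k\|^2\,b_k\otimes z_k .
\end{equation}
Here $L=L((c_kd_k^2)_k)$ is positive definite and
$\bar L=L\otimes I_m$. The cubic map $T$ is the gradient of
$\frac14\sum_kc_k\|z_k\|^4$. Its derivative is symmetric, and for real
$p$ it satisfies
\begin{equation}\label{eq:H}
H(p):=DT(p)=\sum_kc_k\,b_kb_k^T\otimes\big(\|z_k\|^2I_m+2z_kz_k^T\big)
\ \succeq\ \sum_kc_k\|z_k\|^2\,b_kb_k^T\otimes I_m .
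\end{equation}
In particular, $H(p)\succ0$ if the edges with $z_k\ne0$ connect all
agents.

\subsection{The encrypted loop and the record of an agent}

The MULQ operator $Q$ rounds to $\sigma\ge1$ significant decimal
digits. By \cite[Section III]{source},
\begin{equation}\label{eq:sector}
|Q(x)-x|\le\tfrac12\,10^{1-\sigma}|x| .
\end{equation}
When decryption is correct, the FHE-LWE controller applies
\begin{equation}\label{eq:enc}
\hat u(p)=-\sum_kQ(e_k)\,b_k\otimes Q(z_k),
\end{equation}
with $Q$ acting entrywise \cite[Section IV]{source}. We use nothing
else about the cryptosystem.

A \emph{formation} is a tuple $\Sigma=(\GG,c,d,p(0))$ as above. Its
distances need not be realizable. The curious agent is arbitrary, and
we give it the label $1$. The \emph{record} of $\Sigma$ is the sequence
$u_1(t):=u_1(p(t))\in\R^m$, $t\ge0$, generated by \eqref{eq:F}. Two
formations are \emph{equivalent} if they differ only by a relabeling of
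the agents $2,\dots,n$. Formations that are compared share $m$ and
$\tau$.

\subsection{Regular formations}

For $\alpha,\beta>0$, the change of units
$(p,d,c,\tau)\mapsto(\alpha p,\alpha d,\beta c,\tau/(\alpha^2\beta))$
only rescales trajectories and records. Write $\FF$ for the field
generated over $\Q$ by the numbers $c_k$ and $d_k^2$, and put
$\KK=\FF(\tau)$. We call $\Sigma$ \emph{regular} if $n\ge m+1$ and, in
suitable units,
\begin{itemize}
\item[\bf(R1)] $\chi(s)=\det(sI-L)$ is irreducible over $\FF$;
\item[\bf(R2)] $\tau$ and the $\nu$ coordinates of $p(0)$ are
algebraically independent over $\FF$.
\end{itemize}
We always use such units for a regular formation. By (R1), every
nonzero rational vector $a\in U$ is cyclic for $L$. Hence the
eigenvalues of $L$ are simple, and $a^T\varphi\ne0$ for every
eigenvector $\varphi$.

\begin{lemma}\label{lem:reg}
Fix $\tau>0$ and a connected graph with $n\ge m+1$. The formation is
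regular in each of the following cases.
\begin{itemize}
\item[(a)] The gains are arbitrary, $d_k=\|z_k(q)\|$, and the
coordinates of $(q,p(0))$ are algebraically independent over
$\Q(\tau,c)$.
\item[(b)] The distances are arbitrary, and the coordinates of
$(c,p(0))$ are algebraically independent over $\Q(\tau,d)$.
\end{itemize}
These conditions hold for Lebesgue almost every $(q,p(0))$ and
$(c,p(0))$, respectively.
\end{lemma}

\begin{proof}
We first show that $P(s,x,y)=\det(sI-L(w))$, with
$w_k=\omega_k(b_k^Tx)(b_k^Ty)$ and any constants $\omega_k>0$, is
irreducible in $\C[s,x,y]$. Write it as a product of irreducible
factors that are monic in $s$.

For $x=\eps_j$, only the $g$ edges at $j$ have nonzero weights
$w_1,\dots,w_g$, and these are independent linear forms in $y$. Then
$P$ is a power of $s$ times the characteristic polynomial of a weighted
star. In the variables $s$ and $a_l=w_l-s$, the latter equals
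\[
\pm\Big((g+1)\prod_la_l+s\sum_l\prod_{l'\ne l}a_{l'}\Big).
\]
It has degree one in $s$ and coprime coefficients, so it is
irreducible. Thus exactly one factor of $P$ does not restrict to a
power of $s$ on $\{x=\eps_j\}$. The same holds on $\{y=\eps_l\}$. If
$l=j$ or $l$ is a neighbor of $j$, these two factors coincide, because
$L(w)$ has nonzero trace at $(\eps_j,\eps_l)$. By connectedness it is
the same factor for all $j$.

Suppose there is another factor. By homogeneity, the sum of its roots
is a bilinear form in $(x,y)$. This form vanishes for every $x=\eps_j$,
so it is zero. But all roots are positive when $x=y$ is real with
distinct entries. Hence $P$ is irreducible.

In case (a), regard $\chi$ as a polynomial in $(s,q)$. It specializes
to $P$ when the coordinate vectors of $q$ satisfy
$q^{(1)}+\mathrm iq^{(2)}=x$ and $q^{(1)}-\mathrm iq^{(2)}=y$ and the
others vanish. In case (b), regard it as a polynomial in $(s,c)$ and
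substitute $c_k=(b_k^Tx)(b_k^Ty)$. Monic factorizations survive
specialization. By Gauss's lemma, $\chi$ is therefore irreducible over
$\Q(\tau,c,q)$ in case (a) and over $\Q(\tau,c,d)$ in case (b).
Finally, take $(\alpha,\beta)=(1/d_1,1)$ in case (a) and
$(\alpha,\beta)=(1,1/c_1)$ in case (b). Then (R1) holds, and the new
period, $\tau d_1^2$ or $\tau c_1$, is transcendental over the new
field $\FF$. The assumption on $p(0)$ gives (R2).
\end{proof}

\section{The Sampled Gradient Map}\label{sec:map}

We extend $F$ to $\cP_\C\cong\C^\nu$ by reading $\|z\|^2$ as $z^Tz$. A
property holds at a \emph{general} point if it holds outside a proper
algebraic subset. A map is \emph{dominant} if its image is Zariski
dense. Besides Chevalley's theorem on constructible sets, we use two
standard facts. A dominant map between varieties of equal dimension is
a finite unramified covering over a nonempty Zariski open set. The
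fundamental group of a nonempty Zariski open subset of $\C^\nu$ is
generated by meridians, that is, by conjugates of small loops around
general points of the omitted hypersurfaces.

Put $J=\det DF$ and $\cC=\{J=0\}\subset\cP_\C$. By \eqref{eq:H},
$\det H\not\equiv0$, so $T$ is dominant. Consequently
\begin{equation}\label{eq:deg}
\deg J=2\nu,\qquad \deg(f\circ F)=3\deg f
\quad\text{for every nonzero polynomial } f .
\end{equation}

The map $F$ has many complex inverse branches. The first lemma says
that one agent tells them apart. It needs no regularity, which is what
will allow arbitrary competitors in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:sep}
Let $\GG$ be connected, with any positive gains and distances. For
general $p\in\cP_\C$, the only $\tilde p\in\cP_\C$ with
$F(\tilde p)=F(p)$ and $u_1(\tilde p)=u_1(p)$ is $p$.
\end{lemma}

\begin{proof}
The two equations imply $\tilde p_1=p_1$. Suppose the claim fails. Then
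some irreducible variety of such pairs with $\tilde p\ne p$ dominates
$\cP_\C$ through $p$. It also does so through $y=F(p)=F(\tilde p)$ and
through $\tilde p$, and these maps have finite general fibers. So there
is a nonempty Zariski open set $X$ near each point $p$ of which both
$p$ and some $\tilde p\ne p$ are holomorphic inverse branches of $F$,
with $\tilde p_1=p_1$.

Set $\Delta(y)=\tilde p(y)-p(y)$. Its derivative
$DF(\tilde p)^{-1}-DF(p)^{-1}$ is symmetric. Fix a unit vector
$a\in\R^m$ and let $\eta=\eps_1\otimes a$. From $\eta^T\Delta\equiv0$
we get $\eta^TD\Delta=0$, and by symmetry $D\Delta\,\eta=0$. Thus
$\Delta$ is locally constant along lines of direction $\eta$.

Let $p^*\in\cP$ minimize $\frac14\sum_kc_k\|z_k\|^4-\eta^Tp$, so that
$T(p^*)=\eta$. Consider the spanning subgraph of edges with
$z_k(p^*)\ne0$. Over each of its components, the vectors $T(p^*)_j$ sum
to zero. No nonempty proper subset of the entries of $\eps_1$ sums to
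zero. The subgraph is therefore connected, and $H(p^*)\succ0$.

Apply the implicit function theorem to $p/s$. For $y_0$ near $0$ and
large $|s|$, the equation $F(p)=y_0-\tau s^3\eta$ has a holomorphic
solution $p(s)=sp^*+O(1/s)$. For fixed $s$, the map $y_0\mapsto p(s)$
is open, so we can choose $y_0$ such that this curve meets $X$. There
is then a constant $\Delta\ne0$ with $F(p(s)+\Delta)=F(p(s))$ on an
open set of $s$, and hence for all large $|s|$. The coefficient of
$s^2$ in this identity gives $H(p^*)\Delta=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:crit}
For a regular formation the following hold.
\begin{itemize}
\item[\bf(A1)] $J$ is irreducible over $\KK$.
\item[\bf(A2)] Every real ray from the origin contains a nonzero point
of $F(\cC)$.
\item[\bf(A3)] $F$ maps each irreducible hypersurface $Y$ dominantly
to an irreducible hypersurface $Y'$. Near a general point of $Y$, it
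has the form $(x_1^\mu,x_2,\dots,x_\nu)$ in holomorphic coordinates in
which $Y$ and $Y'$ are $\{x_1=0\}$. Here $\mu=2$ if $Y\subset\cC$, and
$\mu=1$ otherwise. In particular, if $f$ and $g$ are coprime, so are
$f\circ F$ and $g\circ F$.
\item[\bf(A4)] The orbit $\{p(t):t\ge0\}$ is Zariski dense in $\cP_\C$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf(A1).} We have $J=(-\tau)^\nu\,\Pi(-1/\tau,p)$, where
$\Pi(s,p)=\det(sI-\bar L+H(p))\in\FF[s,p]$. Since $\tau$ is
transcendental over $\FF$, it suffices to exclude a factorization
$\Pi=\Pi_1\Pi_2$ in $\FF[s,p]$ with both factors monic and of positive
degree in $s$. As $\Pi(s,0)=\chi(s)^m$, (R1) shows that both factors
would vanish at $(\lambda,0)$, where $\lambda$ is any eigenvalue of
$L$. Let $\varphi$ be a unit eigenvector for $\lambda$.

Give $s-\lambda$ weight $2$ and $p$ weight $1$. Taking the Schur
complement onto $\varphi\otimes\R^m$ shows that the part of $\Pi$ of
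lowest weight is a nonzero multiple of
\[
\det\big((s-\lambda+\operatorname{tr}S)I_m+2S\big),\qquad
S=\sum_kc_k(b_k^T\varphi)^2z_kz_k^T .
\]
This polynomial would then have two nonconstant factors. All
$b_k^T\varphi$ are nonzero, so after a linear change of variables
$S=W^TW$, where $W$ is an $N\times m$ matrix of independent variables.
With $\xi=s-\lambda+\operatorname{tr}S$, the polynomial becomes
$\det(\xi I_m+2W^TW)$. The connected group $SO(N)\times SO(m)$ fixes
each of its factors that is monic in $\xi$. For diagonal $W$, such a
factor is a product of some of the $m\le N$ terms $\xi+2W_{aa}^2$, and
the group permutes these terms transitively. So there is no proper
factor.

{\bf(A2).} The set $\Omega=\{p\in\cP:DF(p)\succ0\}$ is open and
contains $0$. It is bounded because $\operatorname{tr}H(p)$ is a
positive definite quadratic form. Hence $F(\Omega)$ is a bounded open
neighborhood of $0$. Every ray meets its boundary, which lies in
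$F(\partial\Omega)\subset F(\cC)$.

{\bf(A3).} For $Y\not\subset\cC$ this is the inverse function theorem.
By (A2), the cone over $F(\cC)$ is Zariski dense, so the image of some
component of $\cC$ has dimension $\nu-1$. By (A1), $J$ is squarefree
and the components of $\cC$ are conjugate over $\KK$, the field over
which $F$ is defined. So every component $Y$ dominates a hypersurface
$Y'$, and $Y\to Y'$ is a local isomorphism at a general point. A local
equation of $Y'$ pulls back to the $\mu$-th power of a local equation
of $Y$, for some $\mu\ge1$. This gives the stated form. In that form
$J$ vanishes to order $\mu-1$, so $\mu=2$. Finally, a common factor of
$f\circ F$ and $g\circ F$ would define a hypersurface mapped into
$\{f=g=0\}$, which has codimension at least two.

{\bf(A4).} Let $f/g$ be a nonzero $F$-invariant rational function in
lowest terms. By (A3), $f\circ F$ and $g\circ F$ are constant multiples
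of $f$ and $g$. By \eqref{eq:deg}, $f/g$ is constant.

Let $v(p)$ be the row of all monomials up to a given degree. The span
over $\C(p)$ of the rows $v\circ F^t$, $t\ge0$, is mapped into itself
by composition with $F$. Its reduced echelon basis is unique, so it has
invariant, and hence constant, entries. No nonzero constant column
annihilates $v$, so the span is the whole space. Some maximal minor
formed from the rows $v\circ F^t$ is therefore a nonzero polynomial
over $\KK$. By (R2) it does not vanish at $p(0)$. Thus no nonzero
polynomial of the given degree vanishes on the orbit.
\end{proof}

\begin{lemma}\label{lem:cover}
Let the formation be regular, and let $\cZ\to X$ be a finite unramified
covering of a nonempty Zariski open set $X\subset\cP_\C$. If $\cZ$ is
isomorphic to its pullback by $F$ over $X\cap F^{-1}(X)$, then it is a
trivial covering.
\end{lemma}

\begin{proof}
Suppose not. Let $\cB\ne\emptyset$ be the union of the finitely many
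irreducible hypersurfaces whose meridians permute the sheets
nontrivially. In the notation of (A3), $F$ sends a meridian of $Y$ to
the $\mu$-th power of a meridian of $Y'$. So $Y\subset\cB$ implies
$Y'\subset\cB$, and the converse holds when $\mu=1$. That is,
\begin{equation}\label{eq:exc}
\cB\subset F^{-1}(\cB)\subset\cB\cup\cC .
\end{equation}
We show that no hypersurface satisfies \eqref{eq:exc}.

Let $f$ be a squarefree equation of such a hypersurface. By (A3),
$f\circ F$ divides $fJ^2$, so $\deg f\le2\nu$ by \eqref{eq:deg}.
Property \eqref{eq:exc} is preserved by finite unions. We may therefore
take $\cB$ to be the largest hypersurface with this property. It is
invariant under all automorphisms of $\C$ over $\KK$, so we can take
$f\in\KK[p]$.

If $J$ does not divide $f\circ F$, the two are coprime by (A1). Then
$f\circ F$ divides $f$, contradicting \eqref{eq:deg}. Hence
$F(\cC)\subset\cB$. If $J$ divides $f$, then $\cB=\cC$ by degree, and
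$f\circ F$ divides $J^2$ by (A3). This again contradicts
\eqref{eq:deg}. So $f$ and $J$ are coprime, and \eqref{eq:exc} and (A3)
give
\begin{equation}\label{eq:lattes}
f\circ F=\kappa fJ^2,\qquad \kappa\in\KK\setminus\{0\},\qquad
\deg f=2\nu .
\end{equation}

Now treat $\tau$ as a variable, and scale $f$ to be primitive over
$\FF[\tau]$. The polynomial $J$ is also primitive: its coefficients of
top degree lie in $\FF\tau^\nu$, and its constant term
$\det(I+\tau\bar L)$ is prime to $\tau$. Gauss's lemma gives
$\kappa\in\FF[\tau]$. Let $f_j$ be the nonzero homogeneous part of $f$
of lowest degree $j$ in $p$. By \eqref{eq:lattes},
\[
f_j\big((I+\tau\bar L)p\big)=\kappa\,f_j(p)\det(I+\tau\bar L)^2 .
\]
The left side has degree at most $\deg_\tau f_j+j$ in $\tau$. The right
side has degree at least $\deg_\tau f_j+2\nu$, because $\bar L$ is
invertible. Thus $j=2\nu$ and $f$ is homogeneous. Then $\cB$ is a cone
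containing $F(\cC)$. By (A2) it contains every real point, which is
impossible.
\end{proof}

\section{Recovery of the Formation by One Agent}\label{sec:main}

\subsection{Uniqueness of the formation given the record}

\begin{theorem}\label{thm:main}
For all $m\ge2$ and $n\ge m+1$ there is an integer $t_*=t_*(n,m)$ with
the following property. Let $\Sigma$ be a regular formation of $n$
agents, for instance one of those in Lemma~\ref{lem:reg}. Let $\Sigma'$
be any formation of at most $n$ agents. If their records agree for
$0\le t<t_*$, then $\Sigma'$ is equivalent to $\Sigma$.
\end{theorem}

In particular, $\Sigma$ is the unique smallest formation that produces
its record. Two regular formations with the same record are equivalent,
with no prior assumption on their sizes.

\begin{proof}
Primes mark the objects of $\Sigma'$. For each of the finitely many
pairs of graphs on at most $n$ agents, the entries of $u_1(t)-u_1'(t)$
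are polynomials in $(\tau,c,d,p(0),c',d',p'(0))$. By Hilbert's basis
theorem, there is a $t_*$ such that those with $t<t_*$ generate the
ideal of all of them. We may thus assume that the entire records agree.

\emph{Step 1: states with equal records form a trivial covering.}
Consider the algebraic set
\[
\cZ=\{(p,p')\in\cP_\C\times\cP'_\C:\
u_1(F^t(p))=u_1'(F'^t(p'))\ \text{for all } t\ge0\}.
\]
It is mapped into itself by $F\times F'$, and it contains every
$(p(t),p'(t))$. By (A4), its fiber $\cZ_p$ over a general $p$ is
nonempty.

Let $\pi=(u_1\circ F^t)_{0\le t<N}$ and
$\pi'=(u'_1\circ F'^t)_{0\le t<N}$. Both take values in $\C^\nu$. We
have $D\pi(0)=O\otimes I_m$ and $D\pi'(0)=O'\otimes I_m$, where $O$ has
the rows $\eps_1^TL(I+\tau L)^t$. Since $\eps_1$ is cyclic for the
invertible operator $L$, the matrix $O$ is invertible, and $\pi$ is
dominant. As $\pi'(p')=\pi(p)$ on $\cZ$, the map $\pi'$ is dominant
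too. This forces $n'=n$.

The image under $\pi'$ of a proper algebraic subset is not dense. So
for general $p$, the fiber $\cZ_p$ is finite and consists of points at
which Lemma~\ref{lem:sep} holds for $F'$. Choose a nonempty Zariski
open set $X$ of such $p$ over which $\cZ$ is an unramified covering.
For $p\in X\cap F^{-1}(X)$, the map $F'$ sends $\cZ_p$ into
$\cZ_{F(p)}$. All points of $\cZ_p$ have the same value of $u_1'$, so
this map is injective by Lemma~\ref{lem:sep}. The two fibers have equal
size, so it is bijective. Hence $\cZ$ is isomorphic to its pullback,
and it is trivial over $X$ by Lemma~\ref{lem:cover}.

\emph{Step 2: the sheets are polynomial.}
Each sheet is an irreducible component of $\cZ$ over $X$ that projects
bijectively. It is therefore the graph of a rational map $\phi$. By
Step 1, there is a permutation $\phi\mapsto\phi^+$ of these maps with
\[
\phi^+\circ F=F'\circ\phi .
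\]
Let $f$ be the product of the distinct irreducible factors of all their
reduced denominators. By (A3), reduced fractions stay reduced after
composition with $F$. So each irreducible factor of $f\circ F$ divides
a reduced denominator of some $\phi^+\circ F$. Since $F'$ is
polynomial, this factor divides $f$. Its multiplicity in $f\circ F$ is
at most two, so $f\circ F$ divides $f^2$. By \eqref{eq:deg}, $f$ is
constant, and all the maps $\phi$ are polynomial.

By (A4), $p(t_0)\in X$ for some $t_0$. Let $\phi_{t_0}$ be the unique
sheet through the real point $(p(t_0),p'(t_0))$. Complex conjugation
permutes the maps $\phi$, so $\phi_{t_0}$ has real coefficients.
Setting $\phi_{t+1}=\phi_t^+$, we obtain a periodic sequence of real
polynomial maps with
\begin{equation}\label{eq:semi}
\phi_{t+1}\circ F=F'\circ\phi_t,\qquad \pi'\circ\phi_t=\pi,\qquad
p'(t)=\phi_t(p(t))\qquad(t\ge t_0).
\end{equation}

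\emph{Step 3: these maps are linear.}
Each $\phi_t$ is dominant, because $\pi$ is. Let
$\delta_t=\deg\det D\phi_t$. The chain rule and \eqref{eq:deg} give
$3\delta_{t+1}+2\nu=\deg(J'\circ\phi_t)+\delta_t$. Choose $t$ with
$\delta=\delta_t$ maximal, and write $\phi=\phi_t$. Then
\begin{equation}\label{eq:upper}
\deg(J'\circ\phi)\le2\delta+2\nu .
\end{equation}

Fix a spanning tree $\cT$ of $\GG'$. For $k\in\cT$ let
$\gamma_k=\deg(z_k'\circ\phi)\ge1$, and put
$\Gamma=\sum_{k\in\cT}\gamma_k$. Along a general real ray $sp$, the
norm $\|z_k'(\phi(sp))\|$ grows like $s^{\gamma_k}$. By \eqref{eq:H},
\[
H'\succeq\sum_{k\in\cT}c_k'\|z_k'\|^2\,b_k'b_k'^T\otimes I_m .
\]
At $\phi(sp)$, the smallest eigenvalue of the right side tends to
infinity with $s$, and its determinant is a positive multiple of
$\prod_{k\in\cT}\|z_k'\|^{2m}$. For large $s$ we thus have
$-DF'\succeq\frac\tau2H'$ at $\phi(sp)$, and so
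$\deg(J'\circ\phi)\ge2m\Gamma$. With \eqref{eq:upper}, this yields
\[
\delta\ \ge\ m\Gamma-\nu=\sum_{k\in\cT}m(\gamma_k-1).
\]
The vectors $z'_k$, $k\in\cT$, are coordinates on $\cP'$, so the right
side is the largest degree that $\det D\phi$ can have. It follows that
the parts of degree $\gamma_k$ of the entries of $z_k'\circ\phi$,
$k\in\cT$, have a nonzero Jacobian determinant. In particular, they are
linearly independent.

The position of agent $1$ relative to the centroid is
$p_1'=\sum_{k\in\cT}\theta_kz_k'$. Here $n|\theta_k|$ is the number of
agents that the edge $k$ separates from agent $1$ in $\cT$, so
$\theta_k\ne0$. The leading parts cannot cancel, and we conclude that
\begin{equation}\label{eq:top}
\deg(p_1'\circ\phi)=\max_{k\in\cT}\gamma_k=\deg\phi .
\end{equation}

Now let $g_t=p_1'\circ\phi_t-p_1$ for all $t\ge t_0$. Since
$u_1'\circ\phi_t=u_1$, \eqref{eq:semi} gives $g_{t+1}\circ F=g_t$. The
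sequence is periodic, so each $g_t$ is constant by \eqref{eq:deg}. Then
\eqref{eq:top} shows that $\phi$ is affine. By \eqref{eq:semi} and
\eqref{eq:deg} so is its successor, and hence so is every $\phi_t$.

Write $\phi_t(p)=M_tp+a_t$, with $M_t$ invertible. The quadratic terms
of the first identity in \eqref{eq:semi} give $H'(M_tp)a_t=0$ for all
$p$. Thus $a_t=0$, and then $g_t=0$. Differentiating
$\pi'\circ\phi_t=\pi$ at $0$ gives $(O'\otimes I_m)M_t=O\otimes I_m$.
Therefore $M_t=A\otimes I_m$, where $A=O'^{-1}O$ does not depend on
$t$. The identity $g_t=0$ reads $A^T\eps_1=\eps_1$.

\emph{Step 4: $A$ is a relabeling.}
Evaluate the cubic terms of \eqref{eq:semi} at $p=x\otimes a$, with
$x\in U$ and $\|a\|=1$:
\begin{equation}\label{eq:cubic}
A\sum_kc_k(b_k^Tx)^3b_k=\sum_kc_k'(b_k'^TAx)^3b_k' .
\end{equation}
After multiplication by $A^T$, the right side is a gradient. So
$A^TA\sum_kc_k(b_k^Tx)^2b_kb_k^T$ is symmetric for all $x$. The
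quadratic forms $(b_k^Tx)^2$ are linearly independent, so each
$A^TAb_kb_k^T$ is symmetric. Each $b_k$ is thus an eigenvector of
$A^TA$. Incidence vectors of adjacent edges are not orthogonal, so by
connectedness $A^TA$ is scalar. As $A^T\eps_1=\eps_1$, the operator $A$
is orthogonal and $A\eps_1=\eps_1$.

Suppose that $A\eps_j=\eps_{j'}$. Take the inner product of
\eqref{eq:cubic} with $\eps_{j'}$. With $x'=Ax$ and neighbor sets
$\mathcal N_j$, $\mathcal N'_{j'}$, this gives
\[
\sum_{l\in\mathcal N_j}c_{jl}(x_j-x_l)^3
=\sum_{l'\in\mathcal N'_{j'}}c'_{j'l'}(x'_{j'}-x'_{l'})^3 .
\]
Each side is a sum of cubes of linearly independent forms. Such a cubic
determines these forms up to order and scale: they span the same space
as its second derivatives, and in a basis of that space its Hessian
determinant is a nonzero multiple of their product. So there is a
bijection $l\mapsto l'$ for which $x_j-x_l$ is proportional to
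$x'_{j'}-x'_{l'}$. The factor is $\pm1$ because $A$ is orthogonal, and
it is $+1$ because the gains are positive. Hence $A\eps_l=\eps_{l'}$
and $c_{jl}=c'_{j'l'}$.

Starting from agent $1$ and using connectedness, we find that $A$ is
induced by a graph isomorphism that fixes agent $1$ and preserves the
gains. Relabel $\Sigma'$ so that $A=I$. The linear terms of
\eqref{eq:semi} give $L=L'$, and hence $d=d'$ and $F=F'$.

\emph{Step 5: the initial conditions agree.}
We now have $p'(t)=p(t)$ for $t\ge t_0$. The points at which
Lemma~\ref{lem:sep} fails lie in a proper algebraic subset defined over
$\KK$. By (R2) and the dominance of $F$, no $p(t)$ belongs to it. So
$p'(t+1)=p(t+1)$ and $u_1'(t)=u_1(t)$ imply $p'(t)=p(t)$. Descending
from $t_0$, we obtain $p'(0)=p(0)$.
\end{proof}

\subsection{Number of samples and recovery under MULQ and FHE-LWE}

We now turn to rigid formations with unit gains, as in \cite{source}.
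Fix $m\ge2$, $n\ge m+1$ and $\tau>0$. Let $\mathcal S_n$ be the class
of formations with at most $n$ agents, unit gains and realizable
distances. Put $\bar t=8m^2(n-1)^2$, and let $R(\Sigma)$ be the vector
of the first $\bar t$ samples of the record. Let $R_\sigma(\Sigma)$
collect the first $\bar t$ inputs that agent $1$ obtains when the loop
is closed with the encrypted law \eqref{eq:enc} instead. A subset of
$\mathcal S_n$ is \emph{compact} if, for each graph, its pairs
$(d,p(0))$ form a compact set.

\begin{theorem}\label{thm:mulq}
Let $\GG$ be a rigid graph on $n$ agents. For almost every $(q,p(0))$,
the formation $\Sigma\in\mathcal S_n$ with $d_k=\|z_k(q)\|$ has the
following properties.
\begin{itemize}
\item[(i)] Every $\Sigma'\in\mathcal S_n$ with $R(\Sigma')=R(\Sigma)$
is equivalent to $\Sigma$.
\item[(ii)] Let $\Theta\subset\mathcal S_n$ be compact and contain
$\Sigma$. There are constants $C$ and $\sigma_0$, depending on
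$\Sigma$, $\Theta$ and $\tau$, such that for all $\sigma\ge\sigma_0$
every minimizer $\Sigma'$ of $\|R(\Sigma')-R_\sigma(\Sigma)\|$ over
$\Theta$ satisfies, after relabeling,
\[
\GG'=\GG,\qquad \|d'-d\|+\|p'(0)-p(0)\|\le C\,10^{-\sigma}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let the coordinates of $(q,p(0))$ be algebraically independent over
$\Q(\tau)$, so that $\Sigma$ is regular by Lemma~\ref{lem:reg}. We keep
the original units, and take all transcendence degrees over $\Q(\tau)$.
Put $w=(d_k^2)_k$ and $r=2\nu-m(m-1)/2$, so that $7\le r<2\nu$. Define
\[
K=\Q(\tau,q,p(0)),\qquad K_t=\Q(\tau,u_1(0),\dots,u_1(t-1))\subset K .
\]

By rigidity, the Zariski closure of the set of realizable pairs
$(w,p(0))$ on $\GG$ is an irreducible variety of dimension $r$. Our
pair is a generic point of it over $\Q(\tau)$. Near this point, the
real points of the variety form an $r$-dimensional manifold
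$\mathcal M$ of formations. On $\mathcal M$, the map given by the first
$t$ samples has constant rank near our point, equal to the
transcendence degree of $K_t$. For $t\ge t_*$ this rank is $r$.
Otherwise a curve of formations would share these samples,
contradicting Theorem~\ref{thm:main}.

(i) The substitution $p(0)\mapsto F(p(0))$ defines an endomorphism of
the field $K$ that shifts the record by one step. Any algebraic
relation for $u_1(t)$ over $K_t$ thus yields one for $u_1(t+1)$ over
$K_{t+1}$. So both the increments of the transcendence degree and the
degrees $[K_{t+1}:K_t]$ are nonincreasing in $t$. In particular, $K_r$
already has transcendence degree $r$.

Choose $r$ algebraically independent entries of the first $r$ samples.
They are polynomials of degree at most $3^r$ in $(q,p(0))$. Complete
them to a transcendence basis of $K$ by $2\nu-r$ coordinates. By
B\'ezout's inequality, $K$ has degree at most $3^{r^2}$ over the field
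generated by this basis. The added coordinates are algebraically
independent over every $K_t$, so $[K_t:K_r]\le3^{r^2}$ for $t\ge r$.
At most $r^2\log_23$ of the extensions $K_{t+1}/K_t$ with $t\ge r$ are
therefore proper. By monotonicity, $K_{t+1}=K_t$ for all $t\ge2r^2$.
Since $\bar t=8\nu^2>2r^2$, there is a rational map $\Psi$ over
$\Q(\tau)$, whose denominators do not vanish at the samples, with
\begin{equation}\label{eq:rec}
u_1(\bar t-1)=\Psi\big(u_1(0),\dots,u_1(\bar t-2)\big).
\end{equation}
Field endomorphisms are injective. Applying the shift therefore shows
that the whole record obeys this recurrence, with nonzero denominators.

Let $\Sigma'\in\mathcal S_n$ satisfy $R(\Sigma')=R(\Sigma)$. The field
$K'=\Q(\tau,w',p'(0))$ contains $K_r$, so its transcendence degree is
at least $r$. As $w'$ is realizable by at most $n$ agents, it
contributes at most $r-\nu$. Hence $n'=n$, and the coordinates of
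$p'(0)$ are algebraically independent over $\Q(\tau,w')$. So
$p'(0)\mapsto F'(p'(0))$ defines an endomorphism of $K'$. Applying it
to \eqref{eq:rec} shows that the record of $\Sigma'$ obeys the same
recurrence. The two records coincide, and Theorem~\ref{thm:main}
proves (i).

(ii) By \eqref{eq:sector} and induction over $t<\bar t$, the states and
inputs of the encrypted loop are bounded uniformly in $\sigma$, and
they differ from those of \eqref{eq:F} by $O(10^{-\sigma})$. Thus
$\|R_\sigma(\Sigma)-R(\Sigma)\|\le C_010^{-\sigma}$ for some $C_0$ and
all $\sigma\ge1$. As $\Sigma\in\Theta$, any minimizer satisfies
\begin{equation}\label{eq:res}
\|R(\Sigma')-R(\Sigma)\|\le2C_010^{-\sigma}.
\end{equation}
Since $\bar t\ge r$, the map $R$ is an immersion of $\mathcal M$ at
$\Sigma$. It therefore has a Lipschitz inverse on the image of a small
neighborhood of $\Sigma$. By (i) and compactness,
$\|R(\cdot)-R(\Sigma)\|$ has a positive lower bound on the part of
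$\Theta$ outside this neighborhood and its relabelings. For large
$\sigma$, \eqref{eq:res} excludes that part, and the Lipschitz bound
proves (ii).
\end{proof}

The estimate in (ii) uses only the inputs that agent $1$ applies,
together with $\tau$ and $\Theta$. It is unaffected by the key length,
by encrypting the scaling factors, or by letting the server add up the
contributions of the edges. The parameter $\sigma$, which
\cite{source} takes large to guarantee stability, also sets the
precision of the disclosure.

\section{Examples}\label{sec:ex}

\emph{Four agents.} Take $m=2$, unit gains and the edges
$(1,2),(2,3),(1,3),(3,4),(1,4)$ used in \cite{source}. The squared
distances $(1,2,2,1,1)$ give $\chi(s)=s^3-14s^2+60s-76$. This cubic has
no rational root, so (R1) holds. Theorem~\ref{thm:main} applies to each
of the four agents, for every transcendental $\tau>0$ and almost every
initial condition. The exact unit square, with squared distances
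$(1,1,2,1,1)$, gives $\chi(s)=(s-2)(s-4)(s-6)$. With unit gains it is
not regular, and we make no claim about it. By
Lemma~\ref{lem:reg}(b), it is covered for almost all gains and initial
conditions. Drawing constant gains at random from a density and keeping
them secret therefore does not protect it.

\emph{Two necessary restrictions.} Some initial conditions must be
excluded, since a formation that starts in its target shape has zero
record. The bound on the size of $\Sigma'$ cannot be dropped either. If
$\GG$ has a cycle, it has a connected double cover. Lifting the gains,
distances and positions to this cover gives a formation of $2n$ agents,
placed in coincident pairs, with the same record.

\emph{A linear law.} Under the displacement-based law
$u=-(L(c)\otimes I_m)(p-q)$, adding the same element of $\cP$ to $p(0)$
and to $q$ changes no input. There, every record is consistent with
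every target shape. The disclosure proved above is thus due to the
distance-based law, and does not follow from coordination alone.

\section{Conclusion}\label{sec:con}

We proved that, for the sampled distance-based gradient law with
$n\ge m+1$ and generic data, finitely many inputs of one agent
determine the whole formation among those with no more agents. For
generic rigid formations with unit gains, the disclosure persists under
MULQ and FHE-LWE with error $O(10^{-\sigma})$. Encryption can hide the
data from a server that sees only ciphertexts. Hiding the data from a
computationally unbounded participant requires changing the inputs
themselves.

The results do not provide an efficient reconstruction algorithm, and
the constants $C$ and $\sigma_0$ may be large. The proof also relies on
sampling, and it does not cover the continuous-time flow. Bounding the
constants, treating continuous time and removing (R1) remain open.

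\end{document}
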